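# How Far Concept Variables Go — Maximal Fragments of EL with Universally Quantified Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirschbrunn and Kazakov extended $\mathcal{EL}$ with concept variables. They found a fragment F1 on which the schema semantics and the second-order semantics agree, and a subfragment F2 with polynomial entailment. We prove converses that apply to every finite ontology $\mathcal K$ of the extended language. If $\mathcal K$ has a second-order model, then the semantics agree on all extensions of $\mathcal K$ by ordinary axioms and role inclusions exactly when $\mathcal K$ is equivalent, under both semantics, to an F1 ontology.

We also classify second-order entailment, with axioms $C\sqsubseteq\bot$ admitted in both fragments. If $\mathcal K$ cannot be rewritten into F1, then reasoning with $\mathcal K$, ordinary axioms and role chains is undecidable. If $\mathcal K$ can be rewritten into F1 but not into F2, then F2 together with renamed copies of $\mathcal K$ is PSpace-hard. Hence, unless P = PSpace, F2 with $\bot$ is maximal up to equivalence among the tractable fragments closed under union and renaming. It is not maximal among the decidable ones: three axioms generate a proper extension that is decidable in exponential time.

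## 1. Introduction and Motivation

Since $\mathcal{EL}$ with role chains was shown to be tractable [1], the limits of this Description Logic have mostly been explored one constructor at a time. For instance, undecidability results from adding unrestricted range restrictions [2] or role-value-maps [3]. Hirschbrunn and Kazakov [4] introduced a language, $\mathcal{ELX}$, in which all these features become axioms with *concept variables*. Thus $\exists r.\exists s.X\sqsubseteq\exists t.X$ is a role chain and $\exists r.X\sqsubseteq\exists r.(X\sqcap A)$ is a range restriction, provided that $X$ ranges over all subsets of the domain. This is the *second-order semantics*. In the weaker *schema semantics*, $X$ ranges over $\mathcal{EL}$ concepts.

The two main theorems of [4] state that the semantics agree on a syntactic fragment F1, and that entailment is polynomial in a smaller fragment F2. Each syntactic restriction is motivated there by examples. Examples, however, leave room for better fragments that exclude them and admit other axioms. We show that there is essentially no such room. For every finite $\mathcal{ELX}$ ontology $\mathcal K$ we prove the following, where $\mathrm F1^\bot$ and $\mathrm F2^\bot$ also allow axioms $C\sqsubseteq\bot$.

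1. Suppose that $\mathcal K$ has a second-order model. The semantics agree on $\mathcal K\cup\mathcal T$ for every set $\mathcal T$ of ordinary axioms and role inclusions iff $\mathcal K$ is equivalent to an F1 ontology under both semantics (Section 3).
2. If $\mathcal K$ is not equivalent to an $\mathrm F1^\bot$ ontology, then entailment from $\mathcal K$ together with ordinary axioms and role chains is undecidable (Section 4).
3. If $\mathcal K$ is equivalent to an $\mathrm F1^\bot$ ontology but not to an $\mathrm F2^\bot$ ontology, then entailment from F2 axioms and renamed copies of $\mathcal K$ is PSpace-hard (Section 5).
4. For one such $\mathcal K$, this problem is in ExpTime, and it is polynomial for each fixed number of copies (Section 6). So the third result can neither be raised to undecidability nor, unless P = PSpace, be obtained with boundedly many copies.

Results 2–4 concern the second-order semantics.

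Later work of Hirschbrunn and Kazakov [5, 6] develops the two semantics for concepts with parameters. In modal logic, agreement of the semantics corresponds to Kripke completeness of strictly positive logics. Kikot et al. [7] give sufficient conditions for completeness and prove that it is an undecidable property. They also exhibit complete logics, such as that of linear quasiorders, whose axioms are outside F1. Our first result gives a necessary and sufficient condition once completeness has to survive ordinary axioms and role inclusions. The closest complexity classifications are those of Kurucz, Wolter and Zakharyaschev [8], who determine, for example, the tractable universal constraints on a reflexive and transitive role. Our axioms may use many roles and may demand new elements, which is the main difficulty in Section 5. The use of non-convexity as a source of hardness comes from [1]. Our second result extends the undecidability theorem of [2] from range restrictions to all ontologies outside $\mathrm F1^\bot$, and reuses its idea of intersecting context-free languages.

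The proofs extract a small witness from the failure of a rewriting. An ontology outside $\mathrm F1^\bot$ either forces a proper disjunction or passes information from an element to a successor. An ontology in $\mathrm F1^\bot$ but outside $\mathrm F2^\bot$ forces a new element that leads back to a given one. We turn these witnesses into reductions that work whatever else the ontology says.

## 2. Two Semantics and Two Obstructions

$\mathcal{ELX}$ concepts are built from $\top$, concept names and concept variables using $\sqcap$ and $\exists r$. Those without variables are the $\mathcal{EL}$ concepts. There are infinitely many concept and role names. An *ontology* is a **finite** set of axioms $C\sqsubseteq D$.

A *model* of $\mathcal K$ is an interpretation in which every axiom holds under every assignment of subsets to the variables. Entailment over these models is written $\models^2$. The words *entails*, *satisfiable* and *equivalent* refer to this semantics unless we say otherwise. Let $\mathcal K_\downarrow$ be the set of all *instances* of $\mathcal K$, obtained by substituting $\mathcal{EL}$ concepts for variables. Schema entailment $\mathcal K\models^*\alpha$ means $\mathcal K_\downarrow\models\alpha$. Every model of $\mathcal K$ satisfies $\mathcal K_\downarrow$. Models are closed under disjoint unions and under restriction to nonempty successor-closed subsets. In all decision problems, the axiom to be entailed is an $\mathcal{EL}$ axiom.

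**Definition 1 (Fragments).** An axiom $C\sqsubseteq D$ is in F1 if every variable of $D$ occurs in $C$, no variable occurs twice in $C$, and variables occur in $D$ only in the form $\exists r.X$. It is in F2 if, moreover, in every subconcept $\exists r.E$ of $D$ the concept $E$ is a variable or has no variables. For an $\mathcal{EL}$ concept $C$, the *emptiness axiom* $C\sqsubseteq\bot$ abbreviates $C\sqsubseteq X$. Adding emptiness axioms to F1 and F2 gives $\mathrm F1^\bot$ and $\mathrm F2^\bot$.

A *role chain* $r_1\circ\dots\circ r_n\sqsubseteq s$, with $n\geq1$, is the F2 axiom $\exists r_1\ldots\exists r_n.X\sqsubseteq\exists s.X$. An $\mathcal{EL}^+$ ontology consists of $\mathcal{EL}$ axioms and role chains. It is an $\mathcal{ELH}$ ontology if all its chains have $n=1$. We use three results of [4].

- **(H1)** If the first two conditions on F1 hold for an axiom, then it is true in an interpretation as soon as it is true under all assignments of singletons (Theorem 1).
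- **(H2)** An F1 ontology entails the same $\mathcal{EL}$ axioms under both semantics (Theorem 3).
- **(H3)** Entailment from F2 ontologies is decidable in polynomial time (Theorem 5).

We view a concept $C$ as a finite labelled tree and write $C_v$ for the subconcept at a node $v$. A *match* of $C$ is a homomorphism from this tree to an interpretation. For a word $P=r_1\dots r_n$ of roles, $\exists P.C$ means $\exists r_1\ldots\exists r_n.C$. We write $C\sqsubseteq_{\mathcal K}D$ for $\mathcal K\models^2C\sqsubseteq D$.

**Definition 2 (Markers).** A *marker* is a concept name that does not occur in $\mathcal K$. A *marked tree* is an $\mathcal{EL}$ concept in which each node $v$ carries exactly one marker $N_v$, and these markers are distinct. The *lifting* of an $\mathcal{EL}$ axiom replaces its markers by distinct variables.

Markers can be reinterpreted freely in a model of $\mathcal K$. So if $C\sqsubseteq_{\mathcal K}D$, then $\mathcal K$ entails the lifting of $C\sqsubseteq D$, and we may substitute arbitrary concepts for its markers.

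**Example 1.** The axiom $\exists r.X\sqcap\exists s.X\sqsubseteq\exists t.X$ from [4] entails $\exists r.A\sqcap\exists s.B\sqsubseteq\exists t.A\sqcup\exists t.B$, but neither disjunct alone. The axiom $\exists r.X\sqsubseteq\exists r.(X\sqcap A)$ puts an element into $A$ for a reason that cannot be seen from that element by following roles.

These are the only two ways to leave $\mathrm F1^\bot$.

**Definition 3 (Obstructions).** A *choice* of $\mathcal K$ consists of $\mathcal{EL}$ concepts $C,D_1,\dots,D_n$, with $n\ge2$, such that $C\sqsubseteq_{\mathcal K}D_1\sqcup\dots\sqcup D_n$ but $C\not\sqsubseteq_{\mathcal K}D_i$ for all $i$.

A *leak* of $\mathcal K$ consists of a satisfiable marked tree $C$, a non-root node $v$ and an $\mathcal{EL}$ concept $E$ such that every match of $C$ in a model of $\mathcal K$ sends $v$ into $E$, but $C_v\not\sqsubseteq_{\mathcal K}E$.

**Lemma 1.** *If $\mathcal K$ has no choice and no leak, then it is equivalent to an $\mathrm F1^\bot$ ontology. If, in addition, all $\mathcal{EL}$ concepts are satisfiable, then it is equivalent to an F1 ontology.*

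*Proof.* We derive each axiom $G\sqsubseteq G'$ of $\mathcal K$ from finitely many consequences of the required form. Delete the variables from $G$ and add markers to obtain a marked tree $C$. If $C$ is unsatisfiable, then so is $G$ with its variables deleted, and this emptiness axiom entails $G\sqsubseteq G'$.

Let $C$ be satisfiable, and let $V_X$ be the set of nodes of $G$ that carry $X$. Assign to $X$ the union of the $N_v$ with $v\in V_X$, and distribute the unions in $G'$. This gives $C\sqsubseteq_{\mathcal K}\bigsqcup_iD_i$, where the $D_i$ arise from $G'$ by replacing each occurrence of each $X$ by some $N_v$ with $v\in V_X$. The disjunction is nonempty because $C$ is satisfiable. As there is no choice, $C\sqsubseteq_{\mathcal K}D_i$ for some $i$. The lifting of $C\sqsubseteq D_i$ entails $G\sqsubseteq G'$: substitute for $N_v$ the conjunction of the variables at $v$.

It remains to prove the following by induction on the depth of $D$. If $C$ is a satisfiable marked tree and $C\sqsubseteq_{\mathcal K}D$, then the lifting of $C\sqsubseteq D$ follows from finitely many F1 consequences of $\mathcal K$.

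Every marker of $D$ occurs in $C$, since any other marker can be made empty. Given a match $h$ of $C$ in a model, we can shrink each $N_w$ to $\{h(w)\}$. By monotonicity and the absence of leaks, we have:

$(*)$ If $h(v)$ belongs to $F$ after shrinking, for every such $h$, then $C_v\sqsubseteq_{\mathcal K}F$.

Let $o$ be the root of $C$. If the root of $D$ carried $N_v$ with $v\ne o$, then always $h(v)=h(o)$, and $(*)$ would give $C_v\sqsubseteq_{\mathcal K}N_o$. This is impossible, as $C_v$ is satisfiable and does not contain $N_o$. A conjunct $N_o$ at the root of $D$ can be dropped. So assume that this root carries no marker.

Let $E_1,\dots,E_t$ be the subconcepts at the topmost nodes of $D$ that carry markers, and let $N_{v_i}$ be a marker at the root of $E_i$. After shrinking, $h(o)\in D$ forces $h(v_i)\in E_i$. Hence $C_{v_i}\sqsubseteq_{\mathcal K}E_i$ by $(*)$, and the induction hypothesis applies to these axioms. Let $D'$ be $D$ with each $E_i$ replaced by $N_{v_i}$. The lifting of $C\sqsubseteq D'$ is an F1 consequence of $\mathcal K$. Together with the liftings of the axioms $C_{v_i}\sqsubseteq E_i$, it gives the lifting of $C\sqsubseteq D$ under all singleton assignments. This suffices by (H1). ∎

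## 3. When Semantics Coincide Robustly

**Definition 4 (Robustness).** An ontology $\mathcal K$ is *robust* if, for every $\mathcal{ELH}$ ontology $\mathcal T$, the union $\mathcal K\cup\mathcal T$ entails the same $\mathcal{EL}$ axioms under both semantics. Here $\mathcal T$ may use both names of $\mathcal K$ and new names.

To refute robustness we need interpretations that satisfy $\mathcal K_\downarrow$. Two observations provide them.

- **(a)** A direct product of models of $\mathcal K$ satisfies $\mathcal K_\downarrow$, because an $\mathcal{EL}$ concept holds at a tuple iff it holds at every component.
- **(b)** Suppose that $\mathcal J$ contains a model $\mathcal I$ of $\mathcal K$ as an induced substructure, and no role of $\mathcal K$ leads out of $\mathcal I$. Then all instances of $\mathcal K$ hold in $\mathcal J$ at the points of $\mathcal I$. For the instance given by a substitution $\theta$, use the assignment $X\mapsto\theta(X)^{\mathcal J}\cap\Delta^{\mathcal I}$.

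**Lemma 2.** *Let $\mathcal K$ be robust and have a model. Then all $\mathcal{EL}$ concepts are satisfiable, and $\mathcal K$ has no choice and no leak.*

*Proof.* In each case, $g$ and $B$ are fresh names.

Suppose that $C$ is unsatisfiable, so that $\exists g.C\sqsubseteq_{\mathcal K}B$. Take a model with $B$ empty. Add a point $\omega$ that belongs to all concept names and has a loop for every role, and add a $g$-edge from an old point $d$ to $\omega$. Every $\mathcal{EL}$ concept holds at $\omega$, so the result satisfies $\mathcal K_\downarrow$ by (b). It refutes $\exists g.C\sqsubseteq B$ at $d$.

Suppose that $C,D_1,\dots,D_n$ is a choice. For $\mathcal T=\{\exists g.D_i\sqsubseteq B\mid i\le n\}$ we have $\mathcal K\cup\mathcal T\models^2\exists g.C\sqsubseteq B$. Take models $\mathcal I_i$ of $\mathcal K$ with points $d_i$ in $C$ but not in $D_i$. Interpret $g$ in $\mathcal I_i$ as $\Delta^{\mathcal I_i}\times\{d_i\}$ and $B$ as empty. The product satisfies $\mathcal K_\downarrow$ by (a). Its only $g$-successor is $(d_1,\dots,d_n)$, which is in $C$ and in no $D_i$. So the product satisfies $\mathcal T$ and refutes $\exists g.C\sqsubseteq B$.

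Suppose that $C,v,E$ is a leak. Let $u$ be the parent of $v$, let $s$ label the edge between them, and let $R$ be the role word from the root to $u$. Relabel this edge by $g$ to obtain $C'$. Then
$$\mathcal K\cup\{g\sqsubseteq s\}\models^2C'\sqsubseteq\exists R.\exists g.E.$$
Take a model $\mathcal I$ with a match $h$ of $C$, and a model $\mathcal J$ with a point $e$ in $C_v$ but not in $E$, both with $g$ empty. To the disjoint union of $\mathcal I$ and $\mathcal I\times\mathcal J$, add one $g$-edge from $h(u)$ to $(h(v),e)$. The result satisfies $\mathcal K_\downarrow$ by (a) and (b). Every $\mathcal{EL}$ concept true at $(h(v),e)$ is true at $h(v)$, so all instances of $g\sqsubseteq s$ hold too. The image of the root is in $C'$, but the only $g$-edge ends outside $E$.

Each case contradicts robustness. ∎

This gives the converse of (H2).

**Theorem 1.** *Let $\mathcal K$ be an ontology that has a model. Then $\mathcal K$ is robust iff there is an F1 ontology $\mathcal K'$ such that $\mathcal K$ is equivalent to $\mathcal K'$ and $\mathcal K_\downarrow$ is equivalent to $\mathcal K'_\downarrow$.*

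*Proof.* If $\mathcal K'$ exists, apply (H2) to $\mathcal K'\cup\mathcal T$. Conversely, let $\mathcal K$ be robust. By Lemmas 1 and 2, it is equivalent to an F1 ontology $\mathcal K'$. Every instance of $\mathcal K'$ is a second-order consequence of $\mathcal K$, so it follows from $\mathcal K_\downarrow$ by robustness. Every instance of $\mathcal K$ is a second-order consequence of $\mathcal K'$, so it follows from $\mathcal K'_\downarrow$ by (H2). ∎

## 4. Undecidability

The same two obstructions destroy decidability once role chains are available.

**Theorem 2.** *Let $\mathcal K$ be a fixed ontology that is not equivalent to any $\mathrm F1^\bot$ ontology. Then it is undecidable whether $\mathcal K\cup\mathcal T\models^2\alpha$, given an $\mathcal{EL}^+$ ontology $\mathcal T$ and an $\mathcal{EL}$ axiom $\alpha$.*

*Proof.* Take two context-free grammars over $\{a,b\}$ without empty productions, with disjoint nonterminals, start symbols $S_1,S_2$ and languages $\mathcal L_1,\mathcal L_2$. It is undecidable whether $\mathcal L_1\cap\mathcal L_2\neq\emptyset$ [9]. Regard all grammar symbols as fresh roles, and let $c,g,W,B$ be fresh as well. For a concept $F$, let $\mathcal T_F$ contain the chain $y_1\circ\dots\circ y_m\sqsubseteq y$ for each production $y\to y_1\dots y_m$, and the axiom
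$$W\sqsubseteq\exists a.W\sqcap\exists b.W\sqcap\exists c.F.$$
If the languages intersect, then in a model of $\mathcal T_F$ every point of $W$ reaches a single point of $F$ by both $S_1\circ c$ and $S_2\circ c$.

Countermodels will be built as follows. Take an infinite model of $\mathcal K$ containing two given points $e_1,e_2$ of $F$; disjoint unions provide one. Choose distinct points $x_w$ for $w\in\{a,b\}^*$, and let $W$ be the set of these points. Interpret each grammar symbol $y$ as $\{(x_w,x_{ww'})\mid y\Rightarrow^*w'\}$. Let the only $c$-successor of $x_w$ be $e_1$ if $w\in\mathcal L_1$, and $e_2$ otherwise. This is a model of $\mathcal K\cup\mathcal T_F$. If the languages are disjoint, then $S_i\circ c$ leads from $x_\varepsilon$ only to $e_i$, for $i=1,2$.

By Lemma 1, $\mathcal K$ has a choice or a leak.

*Choice.* Take a choice $C,D_1,\dots,D_n$ with $n$ minimal. Add to $\mathcal T_C$ the axioms
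$$\exists S_1.\exists c.D_1\sqsubseteq B,\qquad\exists S_2.\exists c.D_i\sqsubseteq B\quad(2\le i\le n),$$
and let $\alpha$ be $W\sqsubseteq B$. If the languages intersect, the common endpoint lies in some $D_i$, so $\alpha$ is entailed. Otherwise choose $e_1$ in $C$ outside $D_1$ and, by minimality, $e_2$ in $C$ outside $D_2,\dots,D_n$. Interpreting $B$ as the complement of $\{x_\varepsilon\}$ gives a countermodel.

*Leak.* Let $C,v,E,u,s,R$ be as in the proof of Lemma 2. Add $g\circ S_1\circ c\sqsubseteq s$ to $\mathcal T_{C_v}$. Let $C^+$ be $C$ with the conjunct $\exists g.W$ added at $u$, and let $\alpha$ be
$$C^+\sqsubseteq\exists R.\exists g.\exists S_2.\exists c.E.$$
Suppose that the languages intersect and $h$ is a match of $C^+$. The common endpoint is an $s$-successor of $h(u)$ and lies in $C_v$. Changing $h$ on the subtree of $v$ gives a match of $C$ that sends $v$ to this endpoint, which therefore lies in $E$. So $\alpha$ is entailed.

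If the languages are disjoint, take a match $h$ of $C$ in a model, put $e_1=h(v)$, and choose $e_2$ in $C_v$ outside $E$. Interpret $g$ as $\{(h(u),x_\varepsilon)\}$. The additional chain holds because $(h(u),h(v))$ is already an $s$-edge, and $\alpha$ fails at the image of the root. ∎

## 5. Tractability

A fragment defined by the shape of its axioms allows them to be reused with other names. A *copy* of $\mathcal K$ is the result of an injective renaming of its concept and role names. Let $\mathrm F2[\mathcal K]$ be the class of ontologies that are given as the union of an F2 ontology and finitely many copies of $\mathcal K$.

Until Theorem 3, we fix an $\mathrm F1^\bot$ ontology $\mathcal K$. By (H1), its axioms are equivalent to first-order sentences without equality, and we can apply the standard chase [10]. Start with the tree of an $\mathcal{EL}$ concept $B$. For every F1 axiom $G\sqsubseteq G'$ of $\mathcal K$ and every match $h$ of $G$, ignoring variables, attach a new copy of the tree $G'$ at the image of the root. Identify each leaf $X$ of this copy with the image of the node of $G$ that carries $X$. Continue in rounds, treating every match once, and call the limit $M(B)$. The word *node* always refers to a node of the original tree $B$.

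For satisfiable $B$, the following hold.

- **(M1)** $M(B)$ is a model of $\mathcal K$, and every match of $B$ in a model extends to a homomorphism from $M(B)$. The root lies in $F$ iff $B\sqsubseteq_{\mathcal K}F$, and in that case the F1 axioms of $\mathcal K$ alone entail $B\sqsubseteq F$.
- **(M2)** Adding or deleting markers at nodes has no other effect on $M(B)$.
- **(M3)** The points reachable from a node $v$ form a copy of $M(B_v)$. In particular, the only nodes among them are $v$ and its descendants.

In (M1), the homomorphism is built step by step, and the emptiness axioms hold because $M(B)$ maps into a model. For (M3), note that a step at a point $d$ adds labels and outgoing edges only at $d$ and at new points, and its edges end at new points or at points already reachable from $d$.

**Definition 5 (Generator).** A *generator* consists of a satisfiable concept $C$, a role $r$, a concept $E$, a role word $P$ and a node $j$ of $C$ such that, in $M(C)$:

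- the root has an $r$-successor in $E$ with a $P$-path to $j$;
- no $r$-successor of the root that lies in $E$ is a node.

Its *depth* is the depth of $j$.

**Lemma 3.** *$\mathcal K$ is equivalent to an $\mathrm F2^\bot$ ontology iff it has no generator.*

*Proof.* Suppose that there is no generator. As in Lemma 1, each axiom of $\mathcal K$ follows from an entailed emptiness axiom or from the lifting of some $C\sqsubseteq_{\mathcal K}D$ with $C$ a satisfiable marked tree. No disjunction arises, since variables are not repeated on the left. We derive this lifting from finitely many F2 consequences by induction on $D$.

Conjunctions can be split. If $D$ has no marker, the lifting is in F2. If $D$ is a marker, it is the marker of the root and the axiom is trivial. If $D=\exists r.E$ and $E$ contains a marker, then every witness in $M(C)$ reaches a node. So some node $v$ is a witness. Then $C\sqsubseteq_{\mathcal K}\exists r.N_v$, whose lifting is in F2, and $C_v\sqsubseteq_{\mathcal K}E$ by (M3). Apply the induction hypothesis and (H1).

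Conversely, let $\mathcal K$ be equivalent to an $\mathrm F2^\bot$ ontology $\mathcal K'$, and suppose that it has a generator. Put a fresh marker $N$ at $j$, so that $C\sqsubseteq_{\mathcal K'}\exists r.(E\sqcap\exists P.N)$. In the chase with $\mathcal K'$ no new point reaches a node, so the witness is a node. The homomorphism from this chase to $M(C)$ fixes the nodes, a contradiction. ∎

**Example 2.** For the density axiom $\exists r.X\sqsubseteq\exists r.\exists r.X$, a generator is given by $C=E=\exists r.N$ and $P=r$. Here the root also lies in $E$, so $E$ alone does not identify the new point. The same data give a generator for $r\circ r\sqsubseteq r$ together with
$$\exists r.X\sqcap\exists r.Y\sqsubseteq\exists r.(\exists r.X\sqcap\exists r.Y).$$
Now one new point can serve any finite number of successors at once, so information about different successors gets mixed.

We shall use different reductions depending on whether such mixing occurs. Fix a generator $C,r,E,P,j$ of **least** depth $k$. Minimality and (M3) give the following for every satisfiable $B$.

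- **(Min)** If a node $v$ has a $q$-successor in $F$ that reaches a node fewer than $k$ levels below $v$, then some node is a $q$-successor of $v$ in $F$.

Call $B$ an *unfolding* if it maps homomorphically to $C$, root to root, when markers not occurring in $C$ or $E$ are ignored. By (M1) and (M2), we have:

- **(Unf)** An unfolding $B$ is satisfiable, and no $r$-successor of the root of $M(B)$ that lies in $E$ is a node.

Let $L_1,L_2,\dots$ be fresh markers, let $C[L]$ be $C$ with $L$ added at $j$, and put
$$E_n=E\sqcap\exists P.L_1\sqcap\dots\sqcap\exists P.L_n.$$

**Definition 6 (Merging).** The generator is *merging* if $C[L_1]\sqcap\dots\sqcap C[L_n]\sqsubseteq_{\mathcal K}\exists r.E_n$ for all $n\ge1$.

If $k=0$, the generator is merging by (M2). If $k\ge1$, let $u$ be the parent of $j$ and let $s$ label the edge between them. Let $B_n$ be $C$ with the conjunct $\exists s.C_j$ at $u$ replaced by
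$$\exists s.(C_j\sqcap L_1)\sqcap\dots\sqcap\exists s.(C_j\sqcap L_n).$$
The copies of $j$ in Definition 6 share only the root, whereas those in $B_n$ share a parent. At least depth, this makes no difference.

**Lemma 4.** *If $k\ge1$ and $B_n\sqsubseteq_{\mathcal K}\exists r.E_n$ for all $n\geq 1$, then the generator is merging.*

*Proof.* Let $t$ bound the number of nodes in the left sides of $\mathcal K$. Fix $n$, put $B=B_n$, and let $j_i$ be the node carrying $L_i$. For $S\subseteq\{1,\dots,n\}$, let $B|S$ be $B$ with all $L_i$, $i\notin S$, deleted. Let $B^*$ be the conjunction of all $B|S$ with $|S|\le t$. We claim that
$$B^*\sqsubseteq_{\mathcal K}\exists r.E_n.\tag{1}$$
This suffices. For $n=tm$, a witness of (1) in $M(B^*)$ has $P$-paths to copies of $j$ in at least $m$ different conjuncts. Ignoring the $L_i$ in $B^*$, map $m$ such conjuncts onto $C[L_1],\dots,C[L_m]$, and the other conjuncts onto $C[L_1]$. The image of the witness shows that $C[L_1]\sqcap\dots\sqcap C[L_m]\sqsubseteq_{\mathcal K}\exists r.E_m$.

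To prove (1), let $\mathcal N$ be the disjoint union of $M(B)$ and $M(B^*)$ with one further point $\rho$, which takes over the part of the root of $B$. It has the concept names of the root of $M(B)$. For each role $q$, its $q$-successors are:

- the $q$-successors of the root of $M(B^*)$;
- the nodes of $B$ that are $q$-successors of the root in $M(B)$, with $\rho$ in place of the root itself.

Then $\rho\in B^{\mathcal N}$. We show that $\mathcal N$ satisfies every instance $\theta(G)\sqsubseteq\theta(G')$ of an F1 axiom of $\mathcal K$. Only $\rho$ has to be checked, so let $\rho\in\theta(G)^{\mathcal N}$.

*Step 1: a match that uses few markers.* Choose a match $h$ of $G$ at $\rho$, from the top down, such that $h(g)\in\theta(G_g)^{\mathcal N}$ for every node $g$ of $G$. Whenever $h(g)$ is a non-root node of $B$, choose nodes of $B$ as the images of its children where possible. By (Min), each point of $M(B)$ in the image of $h$ is then a node or reaches no node of depth at most $k$.

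Let $S=\{i\mid j_i\text{ is in the image of }h\}$, so $|S|\le t$. Call the nodes of $B$ of depth less than $k$, including $\rho$, *high*. A point of $M(B)$ in the image of $h$ that is not high reaches no $j_i$ with $i\notin S$.

*Step 2: applying the axiom.* Add a fresh marker $N_v$ to each high node $v$ of a further copy of $B|S$, and let $B'$ be the conjunction of this copy with $B^*$. Put $\theta'(X)=N_v$ if $h$ sends the node of $X$ to a high node $v$, and $\theta'(X)=\theta(X)$ otherwise. Map $M(B^*)$ and $M(B|S)$ into $M(B')$, the latter along the marked copy, and send $\rho$ to the root. By the last sentence of Step 1, these maps carry $h$ to a witness that the root of $M(B')$ lies in $\theta'(G)$. So this root lies in $\theta'(G')$.

*Step 3: returning to $\mathcal N$.* Interpret $N_v$ as $\{v\}$ in $\mathcal N$. We show by induction that every concept $F$ true at the root of $M(B')$ is true at $\rho$. Ignoring the $N_v$, there is a homomorphism $f\colon M(B')\to M(B)$ that sends each node to the node of $B$ that it copies. This settles concept names, and conjunctions are immediate.

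Let $F=\exists q.F'$. If $F'$ contains no $N_v$, substitute $\top$ for these markers in $B'\sqsubseteq_{\mathcal K}F$. We get $B^*\sqsubseteq_{\mathcal K}F$, so $\rho$ has a witness in $M(B^*)$.

If $F'$ contains some $N_w$, then by (Min) some node $v$ of $B'$ is a witness. It reaches $w$, so it is a high node of the marked copy. The map $f$ shows that $\rho$ has a $q$-edge to $v$. If $v$ is the root, use the induction hypothesis for $F'$. Otherwise, by (M2) and (M3), the part of $M(B')$ reachable from $v$ is the corresponding part of $\mathcal N$ with some $L_i$ deleted. So $F'$ holds at $v$ in $\mathcal N$.

Thus $\rho$ lies in $\theta'(G')$. Since $v\in\theta(X)^{\mathcal N}$ whenever $\theta'(X)=N_v$, it also lies in $\theta(G')$. So all instances hold.

By the hypothesis, (M1) and (H2), the point $\rho$ has an $r$-successor in $E_n$. Ignoring the $L_i$, the interpretation $\mathcal N$ maps homomorphically to $M(C)$, sending $\rho$ to the root and nodes to nodes. So this successor is not a node of $B$. It is therefore an $r$-successor of the root of $M(B^*)$, which proves (1). ∎

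Both reductions start from a closed quantified Boolean formula $\Phi$ with variables $p_1,\dots,p_n$, in quantifier order, and a matrix in conjunctive normal form. Deciding its truth is PSpace-complete [9]. The literals $p_\ell$ and $\neg p_\ell$ have *level* $\ell$. Below, $b$ ranges over literals, and $\lambda$ over literals and an extra symbol $*$.

A set $S$ of such symbols, possibly inconsistent, *wins at $n$* if it meets every clause. It *wins at $\ell-1$* if $S\cup\{b\}$ wins at $\ell$ for some literal $b$ of level $\ell$ when $p_\ell$ is existential, and for both when $p_\ell$ is universal. Supersets of winning sets win, and $\Phi$ is true iff $\{*\}$ wins at $0$.

For each literal $b$ we rename all names of $\mathcal K$ and of the generator, and all auxiliary markers, to fresh ones. We indicate this by a superscript $b$. Both reductions use all the copies $\mathcal K^b$ and, with fresh concept names, the axioms
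$$V_{n,\lambda}\sqsubseteq A_\gamma\quad(\lambda\text{ a literal of the clause }\gamma),\qquad \mathop{\sqcap}_\gamma A_\gamma\sqsubseteq\mathit{Win}_n.\tag{2}$$

Both countermodels are obtained by *pulling back*. Given models $M_b$ of $\mathcal K$ and surjections $\pi_b\colon\Delta\to M_b$, interpret the names with superscript $b$ on $\Delta$ as preimages under $\pi_b$. This preserves and reflects all first-order formulas without equality. So every $\mathcal K^b$ holds, and $d\in F^b$ iff $\pi_b(d)\in F$.

**Lemma 5.** *If the generator is merging, then entailment in $\mathrm F2[\mathcal K]$ is PSpace-hard.*

*Proof.* Take a marker $L_\lambda$ for each $\lambda$. For $b$ of level $\ell$, add
$$V_{\ell-1,\lambda}\sqsubseteq C[L_\lambda]^b,\qquad(\exists P.L_\lambda)^b\sqsubseteq V_{\ell,\lambda}\sqcap V_{\ell,b}.\tag{3}$$
Put $R_b=\exists r^b.(E^b\sqcap\mathit{Win}_\ell)$ and add
$$\begin{aligned}V_{\ell-1,*}\sqcap R_b&\sqsubseteq\mathit{Win}_{\ell-1}&&\text{for both }b\text{, if }p_\ell\text{ is existential},\\V_{\ell-1,*}\sqcap R_{p_\ell}\sqcap R_{\neg p_\ell}&\sqsubseteq\mathit{Win}_{\ell-1}&&\text{if }p_\ell\text{ is universal}.\end{aligned}\tag{4}$$
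We show that $V_{0,*}\sqsubseteq\mathit{Win}_0$ is entailed iff $\Phi$ is true.

Let $*\in S$, and let a point of a model lie in $V_{\ell-1,\lambda}$ for all $\lambda\in S$. By (3) and merging, it has an $r^b$-successor in $E^b$ that lies in $V_{\ell,\lambda}$ for all $\lambda\in S\cup\{b\}$. By downward induction on $\ell$, the conjunction of the $V_{\ell,\lambda}$ with $\lambda\in S$ is therefore subsumed by $\mathit{Win}_\ell$ whenever $S$ wins at $\ell$. This gives the entailment if $\Phi$ is true.

For the converse, let every $M_b$ be the disjoint union of the models $M(\mathop{\sqcap}_{\lambda\in S}C[L_\lambda])$ over all $S$, with roots $o_S$. For $S=\emptyset$ the conjunction is $\top$. Let $\mathrm{out}_b(x)$ be the union of the sets $\{\lambda,b\}$ with $x\in\exists P.L_\lambda$. Then $\mathrm{out}_b(o_\emptyset)=\emptyset$, and $\mathrm{out}_b(x)\subseteq S\cup\{b\}$ for $x$ in the component of $o_S$.

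Let $\Delta$ consist of all tuples $(S_0,\dots,S_n,(x_b)_b)$, with $x_b\in M_b$, such that for each level $\ell$ and its two literals $b,b'$:

1. $S_\ell=\mathrm{out}_b(x_b)\cup\mathrm{out}_{b'}(x_{b'})$;
2. either $x_b=x_{b'}=o_{S_{\ell-1}}$, or $S_{\ell-1}=\emptyset$ and one of $x_b,x_{b'}$ is $o_\emptyset$.

The projections $\pi_b$ to the coordinates $x_b$ are surjective. Indeed, given $x_b$, take $S_0=\emptyset$, use $o_\emptyset$ for the other literals of at most the same level, and use the first alternative of condition 2 at higher levels. Using that alternative throughout gives a tuple with $S_0=\{*\}$.

Pull back along the $\pi_b$. Let $V_{\ell,\lambda}$ hold iff $\lambda\in S_\ell$, let $A_\gamma$ hold iff $S_n$ meets $\gamma$, and let $\mathit{Win}_\ell$ hold iff $S_\ell$ wins at $\ell$. Axioms (2) and (3) hold by construction.

For (4), take a tuple with $*\in S=S_{\ell-1}$, so that $x_b=o_S$, and an $r^b$-successor of it in $E^b\sqcap\mathit{Win}_\ell$. The $b$-coordinate of this successor is in the component of $o_S$ and, by (Unf), is not a root. So its other coordinate of level $\ell$ is $o_\emptyset$, and its set of level $\ell$ is contained in $S\cup\{b\}$. Hence $S\cup\{b\}$ wins at $\ell$, and (4) follows. If $\Phi$ is false, the tuple with $S_0=\{*\}$ refutes the entailment. ∎

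Without merging, a point cannot hand its whole assignment to a successor in this way. Instead, each new point will remember the one point from which it was made. A central hub then performs a depth-first evaluation of $\Phi$.

**Lemma 6.** *If the generator is not merging, then entailment in $\mathrm F2[\mathcal K]$ is PSpace-hard.*

*Proof.* Here $k\ge1$. Since $B_1\sqsubseteq_{\mathcal K}\exists r.E_1$, Lemma 4 gives an $m\ge1$ with
$$B_m\sqsubseteq_{\mathcal K}\exists r.E_m,\qquad B_{m+1}\not\sqsubseteq_{\mathcal K}\exists r.E_{m+1}.\tag{5}$$
Put $L=L_m$ and $J=C_j\sqcap L$. Let $U[F]$ be $B_m$ with the conjunct $\exists s.J$ at $u$ replaced by $F$.

*The ontology.* For a role word $R$, write $R\circ F?\sqsubseteq q$ for the F2 axiom $\exists R.(F\sqcap X)\sqsubseteq\exists q.X$. We use a fresh concept name $\mathit{Hub}$ and fresh roles $g_b,h_b,a_b,c_\ell,t_\ell$. From the hub, $c_\ell$ points to assignments of length $\ell$, $t_\ell$ to those found winning, and $a_b$ to those that are to be extended by $b$. Add
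$$\mathit{Hub}\sqsubseteq\exists c_0.V_{0,*},\qquad c_n\circ\mathit{Win}_n?\sqsubseteq t_n,\tag{6}$$
and, for $b$ of level $\ell$,
$$\mathit{Hub}\sqsubseteq\exists g_b.U^b[\exists h_b.\mathit{Hub}],\qquad h_b\circ a_b\sqsubseteq s^b,\qquad g_b\circ r^b\circ E_m^b?\sqsubseteq c_\ell,\tag{7}$$
$$V_{\ell-1,*}\sqsubseteq J^b,\qquad\exists P^b.(L^b\sqcap V_{\ell-1,\lambda})\sqsubseteq V_{\ell,\lambda}\sqcap V_{\ell,b}.\tag{8}$$
Abbreviate $t_\ell\circ P^b\circ L^b?$ by $\mathit{ret}_b$, and add
$$\begin{aligned}&c_{\ell-1}\sqsubseteq a_b,\quad\mathit{ret}_b\sqsubseteq t_{\ell-1}&&\text{for both }b\text{, if }p_\ell\text{ is existential},\\&c_{\ell-1}\sqsubseteq a_{p_\ell},\quad\mathit{ret}_{p_\ell}\sqsubseteq a_{\neg p_\ell},\quad\mathit{ret}_{\neg p_\ell}\sqsubseteq t_{\ell-1}&&\text{if }p_\ell\text{ is universal}.\end{aligned}\tag{9}$$
We show that $\mathit{Hub}\sqsubseteq\exists t_0.\top$ is entailed iff $\Phi$ is true. An *assignment* of length $\ell$ is a sequence of literals of levels $1,\dots,\ell$. It *wins* if its set of literals wins at $\ell$.

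*If $\Phi$ is true.* Define $F_\varepsilon=V_{0,*}$ and $F_{\sigma b}=\exists P^b.(L^b\sqcap F_\sigma)$. By (8), $F_\sigma$ is subsumed by $V_{|\sigma|,\lambda}$ for $\lambda=*$ and for all $\lambda$ in $\sigma$. It is therefore also subsumed by $J^b$ for $b$ of level $\ell=|\sigma|+1$.

Suppose that $\mathit{Hub}\sqsubseteq\exists a_b.F_\sigma$ is entailed. Use (7), together with the first part of (5) in the copy $b$, with $L^b\sqcap F_\sigma$ substituted for $L^b$. We obtain
$$\mathit{Hub}\sqsubseteq\exists g_b.U^b[\exists s^b.(J^b\sqcap F_\sigma)]\sqsubseteq\exists g_b.\exists r^b.(E_m^b\sqcap F_{\sigma b})\sqsubseteq\exists c_\ell.F_{\sigma b}.$$
Downward induction on $|\sigma|$ now shows that, for winning $\sigma$, entailment of $\mathit{Hub}\sqsubseteq\exists c_{|\sigma|}.F_\sigma$ implies entailment of $\mathit{Hub}\sqsubseteq\exists t_{|\sigma|}.F_\sigma$. The base case follows from (2) and (6). For the step, a $t_\ell$-edge into $F_{\sigma b}$ gives a $\mathit{ret}_b$-path into $F_\sigma$. So we apply (9) to a winning extension if $p_\ell$ is existential, and to the two extensions in turn if it is universal. Taking $\sigma=\varepsilon$ and using (6) gives the entailment.

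*If $\Phi$ is false.* For $b$ of level $\ell$, let $W_b$ be the set of all assignments of length $\ell-1$, with one exception: if $p_\ell$ is universal and $b=\neg p_\ell$, keep only those $\sigma$ for which $\sigma p_\ell$ wins. Let $D_b$ be $U[F]$, where $F$ has one conjunct $\exists s.J$ for each $\sigma\in W_b$. Call the corresponding children of $u$ $j_\sigma$. Let $M_b$ be the disjoint union of $M(D_b)$, $M(J)$ and $M(\top)$, with roots $o$, $\iota$ and $\beta$.

An *offspring* is an $r$-successor of $o$ in $E_m$. By (Unf), it is not a node. It has a $P$-path to some $j_\sigma$, and this $\sigma$ is unique. Otherwise, ignoring $L$, we could map $D_b$ to $B_{m+1}$ by sending $j_\sigma$ to the $m$-th copy of $j$ and all other $j_{\sigma'}$ to the $(m+1)$-st. The image of the offspring would lie in $E_{m+1}$, contradicting (5).

The domain $\Delta$ has the following elements.

- For each assignment $\sigma$, an element $[\sigma]$ of *level* $|\sigma|$ and *value* $\sigma$.
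- For each $b$ and each $x\in M_b$ other than the $j_\sigma$, an element $[b,x]$ whose level is that of $b$. Its value is $\sigma b$ if $x$ is an offspring with a $P$-path to $j_\sigma$. Otherwise it has no value.

Define surjections $\pi_b\colon\Delta\to M_b$ by the first applicable case:
$$\pi_b(d)=\begin{cases}x&\text{if }d=[b,x],\\j_\sigma&\text{if }d\text{ has value }\sigma\in W_b,\\\iota&\text{if the level of }d\text{ is less than that of }b,\\\beta&\text{otherwise.}\end{cases}$$
Pull back along them. No point of $L$ is reachable from $\beta$. So the definition of $\pi_b$ and the uniqueness above give:

$(\dagger)$ Let $b$ have level $\ell$, and let a $P^b$-path lead from $d$ to $d'\in L^b$. Then $d$ has level at most $\ell$. If $d$ has a value of length $\ell$, then $d'$ has a value $\sigma\in W_b$, and the value of $d$ is $\sigma b$.

Put $\mathit{Hub}=\{[\varepsilon]\}$, $g_b=\{([\varepsilon],[b,o])\}$ and $h_b=\{([b,u],[\varepsilon])\}$. The roles $a_b$, $c_\ell$ and $t_\ell$ lead from $[\varepsilon]$ to exactly those elements whose value is in $W_b$, has length $\ell$, and is winning of length $\ell$, respectively. Let $V_{\ell,\lambda}$ contain all elements of level at most $\ell$, except, when $\lambda\neq*$, those with a value of length $\ell$ that does not contain $\lambda$. Give $A_\gamma$ and $\mathit{Win}_n$ the least extensions allowed by (2).

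We check the axioms.

- For (6), we have $[\varepsilon]\in V_{0,*}$, and an element of $\mathit{Win}_n$ with a value of length $n$ has a winning value.
- The first axiom of (7) is witnessed by the map $x\mapsto[b,x]$ on the nodes of $U$. The second holds because each $j_\sigma$ is an $s$-successor of $u$. The third holds because the only preimage of an offspring $x$ is $[b,x]$.
- The first axiom of (8) holds because $\pi_b$ sends every element of level less than $\ell$ to $\iota$ or to some $j_\sigma$. The second follows from $(\dagger)$.
- By $(\dagger)$, every $\mathit{ret}_b$-path ends at an element with a value $\sigma\in W_b$ such that $\sigma b$ wins. With the definition of $W_b$, this gives (9).

Since $\Phi$ is false, $t_0$ is empty, and the entailment fails. ∎

We can now classify all ontologies.

**Theorem 3.** *Let $\mathcal K$ be a fixed $\mathcal{ELX}$ ontology. Second-order entailment in $\mathrm F2[\mathcal K]$ is*

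1. *polynomial if $\mathcal K$ is equivalent to an $\mathrm F2^\bot$ ontology;*
2. *PSpace-hard if $\mathcal K$ is equivalent to an $\mathrm F1^\bot$ ontology but not to an $\mathrm F2^\bot$ ontology;*
3. *undecidable otherwise.*

*Proof.* Replacing $\mathcal K$ by a fixed equivalent ontology does not change the complexity. So the second case follows from Lemmas 3, 5 and 6, and the third from Theorem 2.

For the first case, let $\mathcal O$ be an $\mathrm F2^\bot$ ontology and $F\sqsubseteq F'$ an $\mathcal{EL}$ axiom. Obtain $\mathcal O^\circ$ by replacing $\bot$ with a fresh concept name $Z$ and adding $\exists q.Z\sqsubseteq Z$ for every role $q$ of the input. We claim that $\mathcal O$ entails $F\sqsubseteq F'$ iff $\mathcal O^\circ$ entails $F\sqsubseteq F'$ or $F\sqsubseteq Z$. For the backward direction, interpret $Z$ as empty. If $\mathcal O^\circ$ entails neither axiom, take the chase of $F$ with $\mathcal O^\circ$. Its points outside $Z$ include the root and are closed under successors, so they form a model of $\mathcal O$ that refutes $F\sqsubseteq F'$. Now apply (H3). ∎

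If $\mathcal K$ itself is in F1, the lower bound in the second case also holds for the schema semantics, by (H2).

**Corollary 1.** *Assume P ≠ PSpace. Let a class of $\mathcal{ELX}$ ontologies contain all F2 ontologies and be closed under finite unions and injective renaming. If second-order entailment in this class is polynomial, then each of its ontologies is equivalent to an $\mathrm F2^\bot$ ontology.*

## 6. Decidability

Copies of the single axiom $\exists r.X\sqsubseteq\exists s.\exists t.X$ simulate role-value-maps over F2, so the second case of Theorem 3 includes undecidable problems [3, 4]. One might expect it to contain only those. This is false, because an ontology can prevent its own repeated use. Let
$$\mathcal K_0=\{\,X\sqsubseteq\exists s.X,\quad A\sqcap X\sqsubseteq\exists r.\exists s.X,\quad\exists r.A\sqsubseteq\bot\,\}.$$

We need the canonical interpretation of [4]. For a nonempty set $H$ of $\mathcal{EL}$ concepts and an $\mathcal{EL}$ ontology $\mathcal G$, it has points $x_D$ for $D\in H$. The point $x_D$ lies in a concept name $B$ iff $\mathcal G\models D\sqsubseteq B$, and it has a $q$-edge to $x_{D'}$ iff $\mathcal G\models D\sqsubseteq\exists q.D'$. Lemma 4 and Corollary 2 of [4] give the following.

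- If $x_D$ lies in $F$, then $\mathcal G\models D\sqsubseteq F$.
- If $H$ contains $F$ and the fillers of all its existential subconcepts, then $x_F$ lies in $F$.
- An F2 axiom holds if $\mathcal G$ contains all its instances over $H$, and $H$ contains all variable-free fillers of its right side.

**Theorem 4.** *$\mathcal K_0$ is not equivalent to an $\mathrm F2^\bot$ ontology. Second-order entailment in $\mathrm F2[\mathcal K_0]$ is decidable in time $(N!\cdot n)^{O(1)}$ for inputs of size $n$ with $N$ copies of $\mathcal K_0$, even if the copies share names. It is thus PSpace-hard, in ExpTime, and polynomial for fixed $N$.*

*Proof.* The concept $A$ is satisfiable: take two points $x,z$ with $A=\{x\}$, $r=\{(x,z)\}$ and $s=\{(x,x),(z,z),(z,x)\}$. In $M(A)$, the root has an $r$-successor with an $s$-edge back to the root, and no $r$-edge ends at the root. This is a generator with $E=\top$, so Lemma 3 and Theorem 3 give non-equivalence and hardness.

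Let $\mathcal O$ be an input ontology whose copies use the names $A_i,r_i,s_i$ for $i\le N$, and let $F\sqsubseteq F'$ be the query. We may assume that every axiom has at most one variable: split the right sides of the F2 axioms, and replace the variables that occur only on the left by $\top$. Form $\mathcal O^\circ$ as in Theorem 3.

Let $H_0$ contain $F$ and all variable-free fillers of existential subconcepts of $F$ and $\mathcal O^\circ$. Put
$$H=\{\exists s_{i_1}\ldots\exists s_{i_m}.D\mid D\in H_0,\ m\ge0,\ i_1,\dots,i_m\text{ pairwise distinct}\}.$$
Let $\mathcal G$ be the set of instances of $\mathcal O^\circ$ over $H$. It has size $N!\cdot n^{O(1)}$, and $\mathcal{EL}$ entailment is polynomial. So it suffices to show that $\mathcal O$ entails $F\sqsubseteq F'$ iff $\mathcal G$ entails $F\sqsubseteq F'$ or $F\sqsubseteq Z$.

For the backward direction, interpret $Z$ as empty. Suppose that $\mathcal G$ entails neither axiom. The canonical interpretation for $\mathcal G$ and $H$ satisfies all F2 axioms of $\mathcal O^\circ$, and $x_F$ lies in $F$ but not in $F'$ or $Z$. Restrict it to the points outside $Z$, which are closed under the roles of the input. The result refutes $F\sqsubseteq F'$ and satisfies all F2 axioms and emptiness axioms of $\mathcal O$.

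It remains to check $A_i\sqcap X\sqsubseteq\exists r_i.\exists s_i.X$. By (H1), we need an $r_is_i$-path from each remaining point $x_D$ of $A_i$ to itself. If $\exists s_i.D\in H$, the point $x_{\exists s_i.D}$ provides it. Otherwise $D$ has the form $\exists s_{i_1}\ldots\exists s_{i_m}.\exists s_i.D'$, where $D'$ and all intermediate concepts are in $H$. The reflexivity axioms give
$$\mathcal G\models D'\sqsubseteq\exists s_i.D'\sqsubseteq D\sqsubseteq A_i.$$
Hence $\mathcal G\models D'\sqsubseteq\exists r_i.\exists s_i.D'\sqsubseteq\exists r_i.A_i\sqsubseteq Z$, and so $\mathcal G\models D\sqsubseteq Z$. This contradicts $x_D\notin Z$. ∎

## 7. Conclusions and Outlook

The restrictions that define F1 and F2 were introduced as sufficient conditions. We have shown that, up to equivalence and emptiness axioms, they are also necessary. F1 is forced if the semantics are to agree in the presence of ordinary axioms and role inclusions. It is forced again if second-order entailment is to remain decidable in the presence of ordinary axioms and role chains. Unless P = PSpace, no larger fragment closed under union and renaming keeps the polynomial second-order entailment of F2. Decidability, in contrast, extends beyond F2.

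Three questions remain open. The first is which ontologies in the second case of Theorem 3 give a decidable logic, and whether any of them gives a logic in PSpace. The second is whether that lower bound holds over $\mathcal{EL}^+$ in place of F2; Lemma 6 uses concept tests in role chains. The third is the complexity of the schema semantics outside F1, which our classification does not address.

## References

1. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope. IJCAI 2005.
2. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope further. OWLED 2008 DC.
3. F. Baader. Restricted role-value-maps in a description logic with existential restrictions and terminological cycles. DL 2003.
4. J. Hirschbrunn, Y. Kazakov. Description logics go second-order — extending EL with universally quantified concepts. DL 2023. Statement numbers refer to arXiv:2308.08252.
5. J. Hirschbrunn, Y. Kazakov. Extending description logics with generic concepts – the tale of two semantics. KR 2024.
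6. J. Hirschbrunn, Y. Kazakov. Extending description logics with generic concepts – the case of terminologies. CEUR Workshop Proceedings 4091.
7. S. Kikot, A. Kurucz, Y. Tanaka, F. Wolter, M. Zakharyaschev. Kripke completeness of strictly positive modal logics over meet-semilattices with operators. Journal of Symbolic Logic 84 (2019). arXiv:1708.03403.
8. A. Kurucz, F. Wolter, M. Zakharyaschev. Islands of tractability for relational constraints: towards dichotomy results for the description logic EL. Advances in Modal Logic 8 (2010), 271–291.
9. J. E. Hopcroft, J. D. Ullman. Introduction to Automata Theory, Languages, and Computation. Addison-Wesley, 1979.
10. C. Beeri, M. Y. Vardi. A proof procedure for data dependencies. Journal of the ACM 31 (1984).
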